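# The Exponential Price of a Hard Budget: Learning to Activate and Scale with Unknown Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly divides a budget $B$ among $K$ activities. An active activity needs at least one unit, has an unknown nondecreasing concave response above that minimum, and reports its own noisy reward. We show that enforcing the budget in every realization, rather than in expectation, can raise the cost of learning exponentially. Let $2<B\le K/2$ and $m=\lceil B\rceil-1$. Under an expected budget, an optimistic policy called Secant-UCB has regret $\widetilde O(\sqrt{KBT})$, the rate previously obtained for a known response shape. Under a hard budget, minimax regret on long horizons is

$$\widetilde\Theta\Big(\sqrt{\tbinom Km\,T}\Big),$$

and the same policy attains it. Each set of $m$ activities therefore costs as much as an unrelated bandit arm, although reward is additive and every summand is observed. At $B\approx K/2$, the two minimax regrets differ by a factor $2^{K/2}/\operatorname{poly}(K)$. The exponential factor persists when only one response is unknown and, for noninteger budgets, arbitrarily close to the square-root model. For each fixed budget, we determine the rate at every horizon up to logarithms. The construction also gives an exponential query lower bound for separable concave optimization with minimum commitments and one budget constraint.

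*Key words:* resource allocation; semi-bandit learning; minimum commitments; hard budgets; minimax regret

## 1. Introduction

Many activities cannot be funded at an arbitrarily small level. An incentive has a smallest eligible offer, and an advertising channel may require a minimum spend. A platform must then decide which activities to open and how far to fund each one, while learning what the funding earns.

Yang et al. formulate this problem in *Learning to Activate and Scale* and obtain near-minimax regret $\widetilde O(\sqrt{KBT})$ for scarce budgets. They make two assumptions. Each response curve is known up to a multiplier, and the budget restricts only conditional expected spending. They name learning under general hard per-period budgets as their first open direction.

One might expect neither assumption to matter much. Reward is a sum of univariate concave functions, and each is observed separately. When the functions are known, the optimal values under the two budget rules differ by at most one activity's reward. Indeed, either assumption can be dropped at a logarithmic cost.

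We prove that dropping both changes the answer exponentially. Table 1 summarizes the comparison, with $m=\lceil B\rceil-1$.

**Table 1. Worst-case regret on long horizons.**

| | Expected budget | Hard budget |
|---|---|---|
| Known shape | $\widetilde O(\sqrt{KBT})$ (Yang et al.) | $\widetilde O(\sqrt{KBT})$ (standard; Section 5.1) |
| Unknown concave shape | $\widetilde O(\sqrt{KBT})$ (Theorem 1) | $\widetilde\Theta\big(\sqrt{\binom KmT}\big)$ (Theorems 1 and 2) |

The explanation lies in resource prices. An expected budget has one supporting price, so each curve must be learned accurately only where that price makes it attractive. A hard budget has a separate price for each active set. We construct instances in which all $\binom Km$ sets of size $m$ are optimal at different prices. The funding level of an activity then identifies all of its partners. Observations collected with one set of partners cannot reveal a small improvement available with another.

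### 1.1. Main Contributions

1. **The minimax cost of a hard budget.** Regret is $\widetilde\Theta(\sqrt{\binom KmT})$ beyond an explicit horizon (Corollary 1). For integer or half-integer budgets, the logarithm of that horizon is $O(K\log K)$, so logarithmic factors cannot absorb the binomial coefficient. The lower bound uses smooth, strictly concave responses and independent Bernoulli observations.

2. **One policy for both budget rules.** Secant-UCB builds upper confidence curves from concavity alone. It needs no smoothness or Lipschitz constant. Its regret is controlled by the number of supporting prices, which it does not need to know (Theorem 1).

3. **Rates at shorter horizons.** For every fixed $B$, minimax regret is $\widetilde\Theta(\min\{K^{2/5}T^{3/5},K^{m/2}\sqrt T\})$. When $B=\lfloor K/4\rfloor$, the horizon exponent changes from $1/2$ to $3/5$ as $K$ passes the order of $\log T$ (Corollary 2).

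4. **A lower bound without noise.** Finding a near-optimal hard-budget allocation can require $\binom Km/(2K)-1$ queries, even if each query returns exact values and derivatives of every response (Proposition 6).

### 1.2. Literature Review

We discuss allocation bandits first, then learning under concavity, and finally mixed-integer optimization.

**1.2.1. Resource allocation and semi-bandit learning.** With $K$ fixed items and at most $m$ selections, semi-bandit feedback gives regret $\widetilde O(\sqrt{KmT})$ however many sets are feasible (Kveton et al. 2015). Polynomial dependence on $K$ survives continuous allocation when response shapes are known, as in Yang et al. and Bachoc et al. (2025). The latter also show that unknown threshold responses can force linear regret. Fontaine et al. (2020) learn unknown concave responses from noisy gradients, without minimum commitments.

For unknown Lipschitz responses with value feedback, Zuo and Joe-Wong (2021) obtain regret of order $T^{2/3}$, up to logarithms, by discretization. We improve that exponent under concavity. We also show that square-root regret and polynomial dependence on $K$ cannot hold together.

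**1.2.2. Learning under concavity.** On a convex feasible set, stochastic concave bandits have regret $\widetilde O(\operatorname{poly}(K)\sqrt T)$ (Agarwal et al. 2013). Minimum commitments make the feasible set nonconvex. Li et al. (2026) study a different nonconvexity, caused by blocking nearby actions, and find exponent $3/5$ in dimension two with blocking period two. They hide a perturbation of a convex loss near one of many optimal configurations, as we do. Their configurations come from rotational symmetry of a multivariate loss. Our task is to produce exponentially many from univariate curves and one linear budget.

Our policy uses familiar ingredients: interval averages in shape-constrained confidence bands (Dümbgen 2003), piecewise-linear approximation of concave curves (Rote 1992), and a counting argument in the spirit of Russo and Van Roy (2013). The testing step in the lower bounds follows Auer et al. (2002).

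**1.2.3. Mixed-integer convex optimization.** Separable problems with few coupling constraints have small duality gaps (Aubin and Ekeland 1976), and separable convex objectives are often nearly as tractable as linear ones (Hochbaum and Shanthikumar 1990). Brand et al. (2021) give computational hardness results for separable mixed-integer problems. Basu et al. (2023) prove query lower bounds exponential in the number of integer variables. They place a separate convex function on each integer assignment, which a separable objective does not permit directly. To our knowledge, exponential regret and query lower bounds were not known in the separable, single-budget setting considered here.

### 1.3. Organization

Section 2 introduces the model and its prices. Section 3 describes the policy, and Section 4 states the regret bounds. Section 5 draws operating and computational consequences, and Section 6 lists the remaining questions. All proofs are in the appendices.

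## 2. Model and Optimal Allocation

Section 2.1 sets out the two budget rules. Section 2.2 gives their supporting prices, and Section 2.3 shows that a hard budget can have exponentially many optimal ones.

### 2.1. Model and Performance Measure

There are $K$ activities, a known horizon $T$, and known finite capacities $n_a\ge2$ with maximum $\bar n$. Throughout, $2<B\le K/2$ and

$$m=\lceil B\rceil-1,\qquad r=B-m\in(0,1],\qquad N=\binom Km .$$

Thus $2\le m<K/2$ and $N\ge K$. Allocations belong to $\mathcal S=\prod_a(\{0\}\cup[1,n_a])$. The *active set* of $\boldsymbol y$ is $\{a:y_a>0\}$, and its spending is $|\boldsymbol y|=\sum_a y_a$.

A *response* is a nondecreasing concave function $f_a$ on $[1,n_a]$ with $0\le f_a(y)\le\sqrt y$. Set $f_a(0)=0$ and $F(\boldsymbol y)=\sum_a f_a(y_a)$.

In period $t$, the platform chooses $\boldsymbol Y_t\in\mathcal S$ using its history $\mathscr H_{t-1}$ and fresh randomization. Each active activity reveals $X_{t,a}\in[0,1]$ and earns $W_{t,a}=X_{t,a}\sqrt{Y_{t,a}}$. Given the history, the randomization, and $\boldsymbol Y_t$, the mean of $W_{t,a}$ is $f_a(Y_{t,a})$. The canonical model of Yang et al. is the case $f_a(y)=\mu_a\sqrt y$. In a *Bernoulli instance*, the $X_{t,a}$ are conditionally independent Bernoulli variables with means $f_a(Y_{t,a})/\sqrt{Y_{t,a}}$.

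The expected and hard budget rules require, in every period,

$$\mathsf E:\quad \mathbb E\big[\,|\boldsymbol Y_t|\,\big|\,\mathscr H_{t-1}\big]\le B,\qquad\qquad \mathsf H:\quad |\boldsymbol Y_t|\le B .$$

With $\nu$ ranging over distributions on $\mathcal S$, their benchmarks are

$$J^{\mathsf E}=\sup\{\mathbb E_\nu F(\boldsymbol y):\mathbb E_\nu|\boldsymbol y|\le B\},\qquad J^{\mathsf H}=\sup\{F(\boldsymbol y):\boldsymbol y\in\mathcal S,\ |\boldsymbol y|\le B\}.$$

Both are at most $B$. A policy is compared with the benchmark $J$ of its own rule, and its expected regret is

$$\mathcal R(T)=TJ-\mathbb E\sum_{t=1}^T F(\boldsymbol Y_t).$$

Write $\mathfrak R_T^{\mathsf E}$ and $\mathfrak R_T^{\mathsf H}$ for the two minimax regrets over all instances.

A hard-feasible allocation funds at most $m$ activities above the minimum. It can activate $m+1$ activities only if $r=1$, and then each receives exactly one unit.

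We write $[j]=\{1,\dots,j\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Define

$$h=\frac r{BT},\qquad Q=\frac{\bar n}{h},\qquad L=2\log(KQ).$$

A tilde on an order symbol hides a fixed power of $L$. The norm $\|\cdot\|_{C^2}$ is the largest of the supremum norms of a function and its first two derivatives.

### 2.2. Supporting Prices

At price $\lambda$, the *price gap* of a level $y\in[1,n_a]$ is

$$\Delta_a(y;\lambda)=\sup_{1\le z\le n_a}\{f_a(z)-\lambda z\}-\{f_a(y)-\lambda y\}.$$

It is nonnegative and convex in $y$. Suitable prices make these gaps lower bounds on lost reward.

**PROPOSITION 1 (Supporting prices).**

*(i) There is $\lambda^{\mathsf E}\ge0$ such that every $\boldsymbol y\in\mathcal S$ satisfies*

$$\sum_{a:y_a>0}\Delta_a(y_a;\lambda^{\mathsf E})\le J^{\mathsf E}-F(\boldsymbol y)+\lambda^{\mathsf E}(|\boldsymbol y|-B).$$

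*(ii) For each set $S$ with $1\le|S|\le m$, there is $\lambda_S\ge0$ such that every hard-feasible $\boldsymbol y$ with active set $S$ satisfies*

$$\sum_{a\in S}\Delta_a(y_a;\lambda_S)\le J^{\mathsf H}-F(\boldsymbol y).$$

### 2.3. Exponentially Many Optimal Prices

Since active sets overlap heavily, one might hope that the optimal ones share a few prices. They need not. Define the reference response

$$f_0(y)=\tfrac12\sqrt{y-y_0},\qquad y_0=\begin{cases}0,&B\notin\mathbb Z,\\ B/(2m),&B\in\mathbb Z.\end{cases}\tag{1}$$

For noninteger budgets, this is a square-root response of Yang et al. For integer budgets, the shift makes it suboptimal to spend everything on minima.

**PROPOSITION 2 (Every set can be optimal at its own price).** *There is a universal $c_0>0$ with the following property. Fix $0<\zeta\le1/25$ and let $\delta=r(c_0\zeta/m)^{K+1}$. There are infinitely differentiable responses $f_1,\dots,f_K$, equal to $f_0$ outside $(1,2)$ and satisfying $\|f_a-f_0\|_{C^2}\le\zeta/2$, such that:*

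*(i) Every set $S$ of $m$ activities is the active set of an optimal hard-budget allocation $\boldsymbol y^S$.*

*(ii) The activities in $S$ have a common marginal reward at $\boldsymbol y^S$, and these $N$ prices are distinct.*

*(iii) For each activity $a$, the intervals $(y_a^S-\delta/4,\ y_a^S+\delta/4)$, over the sets $S\ni a$, are pairwise disjoint subsets of $(1,2)$.*

To see the idea, slide one response slightly along its tangent. This changes the budget left for its partners. The price moves at first order, while total reward moves only at second order and can be restored by a vertical correction.

That correction depends on the partners, so a separable objective appears unable to supply it. We therefore slide successive activities by geometrically decreasing amounts. The funding level of activity $a$ then reveals which of the activities $1,\dots,a-1$ are present, and its curve can store a different correction for each possibility.

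## 3. A Learning Policy for Unknown Responses

Section 3.1 constructs upper confidence curves. Section 3.2 bounds their cumulative error along any sequence of allocations.

### 3.1. Secant-UCB

The policy uses the grids $\mathcal G_a=(1+h\mathbb Z)\cap[1,n_a]$. Fix an activity and a period. For a set $I$ of consecutive grid points, let $k_I$ count the earlier observations at levels in $I$. If $k_I\ge1$, call $I$ *sampled*. Let $\widehat y_I$ and $\widehat f_I$ be the average level and reward of those observations, and set

$$b_I=\sqrt{L\max I/k_I}.$$

A secant of a concave curve lies above the curve outside its endpoints. An averaged form of this fact gives confidence bounds. Say that a pair of sampled intervals $(I,I')$ *points at* $y$ if $y\le\min I\le\max I<\min I'$, or if $y\ge\max I\ge\min I>\max I'$. Such a pair gives the number

$$(1+\theta)(\widehat f_I+b_I)-\theta(\widehat f_{I'}-b_{I'}),\qquad \theta=\frac{\widehat y_I-y}{\widehat y_{I'}-\widehat y_I}\ge0.\tag{2}$$

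For $y\in\mathcal G_a$, let $U_{t,a}(y)$ be the smallest of $\sqrt y$, the numbers (2), and $\widehat f_{\{y\}}+b_{\{y\}}$ when $\{y\}$ is sampled. Set $U_{t,a}(0)=0$.

**Algorithm 1: Secant-UCB**

For $t=1,\dots,T$:

1. Compute $U_{t,a}$ for every activity.
2. Under a hard budget, play a maximizer of $\sum_aU_{t,a}(y_a)$ over $\boldsymbol y\in\prod_a(\{0\}\cup\mathcal G_a)$ with $|\boldsymbol y|\le B$.
3. Under an expected budget, maximize the expectation of that sum over distributions on the same product with $\mathbb E|\boldsymbol y|\le B$, and draw from a maximizer.
4. Record the levels and rewards of the active activities.

Ties follow a fixed rule. Step 2 is a dynamic program over the activation count and the total number of grid steps. Step 3 is a linear program in the marginal distributions. The work per period is polynomial in $K$ and $Q$.

**PROPOSITION 3 (Optimism).** *There is an event $\mathcal E$ of probability at least $1-1/(KQ)$ on which $U_{t,a}\ge f_a$ on $\mathcal G_a$ for all $t,a$. On this event, the maximum computed in every period is at least $J-2B/T$.*

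### 3.2. Loss Control

Write $\varepsilon_{t,a}=U_{t,a}(Y_{t,a})-f_a(Y_{t,a})$. For a set $\mathcal T$ of periods, let $Y_a(\mathcal T)=\sum_{t\in\mathcal T}Y_{t,a}$.

**PROPOSITION 4 (Loss control for Secant-UCB).** *On $\mathcal E$, the following bounds hold simultaneously for every activity $a$, every set $\mathcal T$ of periods in which it is active, every price $\lambda$, and every integer $p\ge1$:*

$$\sum_{t\in\mathcal T}\varepsilon_{t,a}\le\frac12\sum_{t\in\mathcal T}\Delta_a(Y_{t,a};\lambda)+CL^3\sqrt{Y_a(\mathcal T)},\tag{3}$$

$$\sum_{t\in\mathcal T}\varepsilon_{t,a}\le\frac{4Y_a(\mathcal T)}{p^2}+CL^3\sqrt{p\,Y_a(\mathcal T)}.\tag{4}$$

By Proposition 1, the first term in (3) can be absorbed into regret. Learning a whole concave curve at one price therefore costs about as much as learning one mean. Inequality (4) limits the cost when there are many prices.

## 4. Regret Guarantees and Budget Comparison

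Section 4.1 gives the upper bounds. Section 4.2 matches the hard-budget bound on long horizons, and Section 4.3 treats shorter ones.

### 4.1. Regret of Secant-UCB

**THEOREM 1 (Uniform regret bounds).** *On every instance and for every $T\ge1$, Secant-UCB satisfies*

$$\mathcal R(T)\le CL^3\sqrt{KBT}$$

*under the expected budget, and*

$$\mathcal R(T)\le CL^3\min\Big\{B\sqrt{BNT},\ K^{2/5}(BT)^{3/5}\Big\}$$

*under the hard budget.*

For integer $B\le K/2$ and $T\ge K/B$, Theorem 4 of Yang et al. gives expected-budget regret at least $c\sqrt{KBT}$ on square-root instances. The first bound is therefore tight up to logarithms in that range.

### 4.2. Lower Bound and Minimax Comparison

For a sufficiently large universal constant $C_0$, define

$$T_0(\zeta)=r^{-4}(C_0m/\zeta)^{6K}.$$

**THEOREM 2 (Hard-budget lower bound).** *Let $0<\zeta\le1/25$ and $T\ge T_0(\zeta)$. For every hard-budget policy, there is a Bernoulli instance on which*

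$$\mathcal R(T)\ge c\sqrt{B\binom KmT}.$$

*Its responses are infinitely differentiable, increasing, and strictly concave, and they satisfy $\|f_a-f_0\|_{C^2}\le\zeta$. If the policy is given all responses except $f_1$, the lower bound $c\sqrt{NT/K}$ still holds.*

**COROLLARY 1 (The exponential price of a hard budget).** *For $T\ge T_0(1/25)$,*

$$c\sqrt{B\binom KmT}\ \le\ \mathfrak R_T^{\mathsf H}\ \le\ CL^4\sqrt{B\binom KmT}.$$

*In particular, for $K\ge6$, $B=\lfloor K/2\rfloor$, all $n_a=2$, and $T=\lceil T_0(1/25)\rceil$,*

$$\mathfrak R_T^{\mathsf H}\ \ge\ \frac{2^{K/2}}{K^{C}}\ \mathfrak R_T^{\mathsf E}.$$

Thus separability and individual feedback do not reduce the exponential factor below that of a bandit with $N$ unrelated arms.

### 4.3. Shorter Horizons

Theorem 1 shows that regret of order $\sqrt{NT}$ can appear only when the horizon is long. A second construction packs the prices more densely and applies much earlier.

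**THEOREM 3 (Lower bound at every horizon).** *Suppose $B\le K/4$ and $T\ge K$. There is a universal $c\in(0,1)$ such that, for every integer $1\le k\le m-1$,*

$$\mathfrak R_T^{\mathsf H}\ge\frac{c^k}{\sqrt m}\min\Big\{K^{2/5}T^{3/5},\ \sqrt{K(K/k)^kT}\Big\}.$$

**COROLLARY 2 (Fixed budgets and a transition in the activity count).**

*(i) Suppose $B\le K/4$ and $T\ge K$, and let $\Psi=\min\{K^{2/5}T^{3/5},\sqrt{NT}\}$. Then*

$$c^m\Psi\le\mathfrak R_T^{\mathsf H}\le CL^3B^{3/2}\Psi.$$

*(ii) Fix $\bar n$ and let $T\to\infty$, with $12\le K=T^{o(1)}$ and $B=\lfloor K/4\rfloor$. Then*

$$\mathfrak R_T^{\mathsf H}=\begin{cases}T^{1/2+o(1)},&K/\log T\to0,\\ T^{3/5+o(1)},&K/\log T\to\infty.\end{cases}$$

For fixed $B$, the two regimes in part (i) meet at $T\asymp K^{5m-4}$. By part (ii), no policy guarantees regret $\operatorname{poly}(K)\,T^\alpha$ for any $\alpha<3/5$.

## 5. Extensions and Operating Implications

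Section 5.1 identifies conditions that remove the exponential factor. Section 5.2 shows that removing noise does not suffice.

### 5.1. When Learning Remains Inexpensive

The lower bound combines an unknown shape, minimum commitments, and a hard budget. Each is needed.

*Known shape.* Suppose $f_a(y)=\mu_a\sqrt y$, and maximize $\sum_a\overline\mu_{t,a}\sqrt{y_a}$ under the hard budget, where $\overline\mu_{t,a}\le1$ is a Hoeffding upper bound on $\mu_a$. The error at the $s$th activation of an activity is at most $C\sqrt{LY_{t,a}/s}$. Cauchy–Schwarz gives regret $O(L\sqrt{KBT})$. This is the standard optimistic argument used by Yang et al. and Bachoc et al. (2025).

*No minimum commitments.* If the responses are concave and Lipschitz on $[0,n_a]$ and all these levels are allowed, the guarantee of Agarwal et al. (2013) applies.

*A bounded overdraft.* The linear program in Step 3 has $K+1$ constraints besides nonnegativity, so a basic optimal solution randomizes at most one activity. Realized spending is then at most $B+\bar n$. Permission to overspend by one activity's capacity, with no overspending in expectation, restores the rate $\widetilde O(\sqrt{KBT})$.

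The exponential factor is also a worst-case phenomenon that requires many nearly optimal sets. Let $N_\gamma$ count the nonempty active sets that support a hard-feasible allocation with reward greater than $J^{\mathsf H}-\gamma$.

**PROPOSITION 5 (Instance-dependent regret).** *Under the hard budget, Secant-UCB satisfies, for every $0<\gamma\le B$,*

$$\mathcal R(T)\le CL^3B\sqrt{N_\gamma T}+CL^6K(B/\gamma)^{3/2}.$$

### 5.2. Optimization with Exact Queries

Suppose a query specifies one level for each activity, without regard to the budget. It returns the exact value and all derivatives of each response at its specified level.

**PROPOSITION 6 (Query complexity).** *There is an accuracy $\beta_0>0$, with $\log(1/\beta_0)\le C(K\log m+\log(1/r))$, for which the following holds. Suppose that, on every instance with infinitely differentiable responses, a randomized algorithm makes at most $q$ queries and outputs a hard-feasible allocation whose reward is at least $J^{\mathsf H}-\beta_0$ with probability at least $1/2$. Then*

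$$q\ge\frac1{2K}\binom Km-1.$$

The bound needs no complexity-theoretic assumption. For integer budgets, the accuracy has only $O(K\log K)$ bits.

## 6. Conclusions and Future Work

With minimum commitments and unknown response shapes, the budget rule determines the statistical size of the allocation problem. An expected budget coordinates all activities through one price and admits regret $\widetilde O(\sqrt{KBT})$. A hard budget can give every active set its own price, and its long-horizon minimax regret is $\widetilde\Theta(\sqrt{\binom KmT})$.

Two quantitative gaps remain. We have not optimized logarithmic factors. At intermediate horizons, the bounds in Corollary 2 also differ by a factor exponential in $m$, which leaves the exact exponent open when $K$ and $B$ are both proportional to $\log T$.

## References

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization* 23(1):213–240.

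Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1(3):225–245.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Bachoc F, Cesa-Bianchi N, Cesari T, Colomboni R (2025) Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.

Basu A, Jiang H, Kerger P, Molinaro M (2023) Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

Brand C, Koutecký M, Lassota A, Ordyniak S (2021) Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048.

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9(3):423–449.

Fontaine X, Mannor S, Perchet V (2020) An adaptive stochastic optimization algorithm for resource allocation. *Algorithmic Learning Theory*, PMLR 117:319–363.

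Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37(4):843–862.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *Artificial Intelligence and Statistics*, PMLR 38:535–543.

Li P, Zhao C, Kuroki Y, Tan VYF (2026) Stochastic bandit convex optimization with blocking constraints. arXiv:2612.38178.

Rote G (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48:337–361.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26.

Yang J, Lu X, Wen Y, Chen C, Lu W, Zhou Z, Zhou J. Learning to activate and scale: Resource allocation with semi-bandit feedback. Manuscript.

Zuo J, Joe-Wong C (2021) Combinatorial multi-armed bandits for resource allocation. *55th Annual Conference on Information Sciences and Systems*. arXiv:2105.04373.

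## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 1

For part (i), let $v(b)$ be the expected-budget benchmark with budget $b\ge0$. For part (ii), let $v(b)$ be the supremum of $F$ over allocations with active set $S$ and spending at most $b$, where $b\ge|S|$.

In both cases, $v$ is finite, concave, and nondecreasing, and $B$ is interior to its domain. Choose a supergradient $\lambda\ge0$ at $B$. Every $\boldsymbol z$ with the same active set as $\boldsymbol y$ satisfies

$$F(\boldsymbol z)\le v(|\boldsymbol z|)\le v(B)+\lambda(|\boldsymbol z|-B).$$

Taking the supremum over each active coordinate gives

$$\sum_{a:y_a>0}\ \sup_{1\le z\le n_a}\{f_a(z)-\lambda z\}\le v(B)-\lambda B.$$

Adding $\lambda|\boldsymbol y|-F(\boldsymbol y)$ proves (i). For (ii), also use $v(B)\le J^{\mathsf H}$ and $|\boldsymbol y|\le B$. ∎

### A.2. Proof of Proposition 2

Here and below, fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$.

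**Step 1: The reference instance.** Put $\bar y=B/m=1+r/m\le3/2$ and $V=mf_0(\bar y)$. On $[1,2]$, we have $1/4\le y-y_0\le2$. Hence the first three derivatives of $f_0$ are bounded there by a universal constant, and

$$f_0'>\tfrac16,\qquad f_0''<-\tfrac1{25},\qquad \tfrac14\le f_0(y)/\sqrt y\le\tfrac12.\tag{5}$$

A smooth perturbation supported in $(1,2)$ with $C^2$ norm at most $1/25$ therefore gives an increasing, strictly concave response. Its Bernoulli parameter on $[1,2]$ lies in $[1/5,3/5]$.

If all responses equal $f_0$, Jensen's inequality shows that $j$ active activities earn at most $\frac12\sqrt{jB-j^2y_0}$. This equals $V$ at $j=m$. For noninteger $B$, every other feasible $j$ is at most $m-1$ and loses at least

$$\tfrac12\sqrt B\,(\sqrt m-\sqrt{m-1})\ge\tfrac14.$$

For integer $B$, we have $jB-j^2y_0=\frac{\bar y}2\{m^2-(j-m)^2\}$, so $j\ne m$ loses at least

$$\tfrac12\sqrt{\bar y/2}\,\big(m-\sqrt{m^2-1}\big)\ge\tfrac1{6m}.$$

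In both cases, active sets of size other than $m$ earn at most $V-1/(6m)$.

**Step 2: The responses.** Let $c_0\le1/2$ be a small universal constant, and put

$$\rho=\frac{c_0\zeta}m,\qquad \delta_a=r\rho^{a+1}\quad(0\le a\le K),\qquad s_a=m\delta_a=c_0\zeta\,\delta_{a-1}\quad(1\le a\le K).$$

Then $\delta=\delta_K$ and $\rho\le1/100$. For $P\subseteq[K]$, define

$$z_P=\bar y-\sum_{a\in P}\delta_a.$$

If distinct sets $P,P'\subseteq[j]$ first differ at index $i$, then

$$|z_P-z_{P'}|\ge\delta_i-\sum_{l>i}\delta_l\ge\delta_i/2\ge\delta_j/2.\tag{6}$$

For $P\subseteq[a-1]$, let

$$D_{a,P}(y)=f_0(y-s_a)-f_0(y)+m\{f_0(z_P)-f_0(z_P-\delta_a)\},$$

and define

$$f_a(y)=f_0(y)+\sum_{P\subseteq[a-1]}\chi\Big(\frac{y-z_P}{\delta_{a-1}}\Big)D_{a,P}(y).\tag{7}$$

By (6), at most one summand is nonzero at any point. On the support of a summand, every argument of $f_0$ is within $\delta_0\le r/(50m)$ of $\bar y$, and so lies in $(1,2)$.

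On that support, $|D_{a,P}'|$ and $|D_{a,P}''|$ are at most $Cs_a$. At $y=z_P$, the first-order terms cancel because $s_a=m\delta_a$. Taylor's theorem gives

$$|D_{a,P}(z_P)|\le C(s_a^2+m\delta_a^2)\le Cs_a^2.$$

Hence $|D_{a,P}|\le Cs_a\delta_{a-1}$ on the support. By the product rule, the summand and its first two derivatives are bounded by $Cs_a\delta_{a-1}$, $Cs_a$, and $Cs_a/\delta_{a-1}=Cc_0\zeta$, respectively. For small enough $c_0$,

$$\|f_a-f_0\|_{C^2}\le\zeta/2,\qquad |f_a-f_0|\le\delta_0^2.$$

The $f_a$ are thus responses. Since $(m+1)\delta_0^2<1/(6m)$, active sets of size other than $m$ still earn less than $V$.

**Step 3: Sets of size $m$.** For $|S|=m$, put $y_a^S=z_S+s_a$ for $a\in S$, and zero otherwise. Then

$$|\boldsymbol y^S|=mz_S+m\sum_{a\in S}\delta_a=B.$$

Fix $a\in S$ and let $P=S\cap[a-1]$. We have

$$|y_a^S-z_P|\le s_a+2\delta_a\le2s_a<\delta_{a-1}/8.\tag{8}$$

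The cutoff for $P$ in (7) therefore equals one near $y_a^S$. In that neighborhood,

$$f_a(y)=f_0(y-s_a)+m\{f_0(z_{S\cap[a-1]})-f_0(z_{S\cap[a]})\}.$$

It follows that $f_a'(y_a^S)=f_0'(z_S)>0$ for every $a\in S$. The corrections telescope, so

$$F(\boldsymbol y^S)=mf_0(z_S)+m\{f_0(\bar y)-f_0(z_S)\}=V.$$

By concavity, any hard-feasible $\boldsymbol y$ with active set $S$ earns at most $V+f_0'(z_S)(|\boldsymbol y|-B)\le V$. This proves (i), with $J^{\mathsf H}=V$.

By (6), the points $z_S$ are at least $\delta/2$ apart. Strict concavity of $f_0$ gives (ii). For fixed $a$, the points $y_a^S$ are translates of the $z_S$ by $s_a$, so the intervals in (iii) are disjoint. By (8), each lies within $\delta_{a-1}/4$ of some $z_P$, and hence in $(1,2)$. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3

**Confidence.** Let $\bar f_I$ be the average of $f_a$ over the observed levels in $I$. Let $\mathcal E$ be the event that $|\widehat f_I-\bar f_I|\le b_I$ for every period, activity, and sampled interval.

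Fix $a$, $I$, and $k\le T$. Whether an observation is among the first $k$ in $I$ is determined before its reward is drawn, and that reward lies in $[0,\sqrt{\max I}]$. Hoeffding's exponential supermartingale shows that the sum of these centered rewards exceeds $\sqrt{kL\max I}$ in absolute value with probability at most $2e^{-2L}$. Since $|\mathcal G_a|\le Q$ and $T\le Q$,

$$\mathbb P(\mathcal E^c)\le2KQ^3e^{-2L}\le1/(KQ).$$

**Upper curves.** Suppose $(I,I')$ points at $y$ from the right. For $u\in I$ and $v\in I'$, concavity gives

$$(v-u)f_a(y)\le(v-y)f_a(u)-(u-y)f_a(v).$$

Average over all pairs formed by one observation in $I$ and one in $I'$. Dividing by $\widehat y_{I'}-\widehat y_I$ gives $f_a(y)\le(1+\theta)\bar f_I-\theta\bar f_{I'}$, which is at most (2) on $\mathcal E$. The left case is symmetric. The other two candidates for $U_{t,a}(y)$ are also upper bounds on $\mathcal E$.

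**Discretization.** Replace each positive $y_a$ by the smallest $y_a'\in1+h\mathbb Z$ that is at least $1+(1-1/T)(y_a-1)$. Since $h\le(n_a-1)/T$, this point lies in $\mathcal G_a$. Concavity, monotonicity, and $f_a(1)\ge0$ give $F(\boldsymbol y')\ge(1-1/T)F(\boldsymbol y)$.

If a hard-feasible allocation has $j\le m$ active activities, then

$$|\boldsymbol y'|\le j+(1-1/T)(B-j)+jh\le B-r/T+mh\le B.$$

If it has $m+1$, it is unchanged. Under the expected budget, $|\boldsymbol y'|\le(1+h)|\boldsymbol y|$. Using $\boldsymbol y'$ with probability $1/(1+h)$, and $\boldsymbol 0$ otherwise, preserves feasibility.

In both cases the grid benchmark is at least $(1-1/T)(1-h)J\ge J-2B/T$. On $\mathcal E$, the optimistic maximum is no smaller. ∎

### B.2. Error on a Nearly Affine Interval

**LEMMA B.1.** *On $\mathcal E$, suppose $f_a$ is within $\omega$ of an affine function on an interval $D\subseteq[1,n_a]$. For any set $\mathcal T$ of periods with $Y_{t,a}\in D$,*

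$$\sum_{t\in\mathcal T}\varepsilon_{t,a}\le4\omega|\mathcal T|+CL^{5/2}\sqrt{Y_a(\mathcal T)}.$$

*Proof.* First suppose $D\subseteq[2^i,2^{i+1})$. Let $\Gamma=\lceil\log_2Q\rceil\le L$.

Fix $t\in\mathcal T$ and put $y=Y_{t,a}$. For $0\le j<\Gamma$, the $j$th *right shell* consists of the grid points of $D$ to the right of $y$ at distance in $[2^jh,2^{j+1}h)$. Define left shells likewise. The shells and $\{y\}$ partition $D\cap\mathcal G_a$.

For an integer $k\ge1$, call one of these sets *heavy* if it contains at least $k$ observations made before $t$. Call $t$ *$k$-covered* if $\{y\}$ is heavy, or if two shells on the same side are heavy and their indices differ by at least two.

**Covered periods have small error.** Two such shells point at $y$ with $\theta\le1$. Their radii are at most $b=\sqrt{2^{i+1}L/k}$. Extrapolation is exact for affine functions, so

$$\varepsilon_{t,a}\le\omega+(1+2\theta)(\omega+2b)\le4\omega+6b.\tag{9}$$

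The final bound also holds when $\{y\}$ is heavy.

**Few periods are uncovered.** If $t$ is not $k$-covered, choose $0\le j,j'<\Gamma$ so that its heavy right shells have indices in $\{j,j+1\}$ and its heavy left shells have indices in $\{j',j'+1\}$. Assign $t$ the type

$$\Big(j,\ j',\ \big\lfloor y/(2^jh)\big\rfloor\bmod5,\ \big\lfloor y/(2^{j'}h)\big\rfloor\bmod5\Big).$$

There are at most $25\Gamma^2$ types. Two levels of the same type are at distance less than $2^jh$ or greater than $4\cdot2^jh$, and the same holds for $j'$.

Consider the last period of a given type. No earlier level of that type lies in one of its heavy shells, and its singleton is not heavy. All those levels therefore lie in at most $2\Gamma+1$ sets, each containing fewer than $k$ earlier observations. Each type has at most $3\Gamma k$ periods. Thus at most $75\Gamma^3k$ periods of $\mathcal T$ are not $k$-covered.

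**Summation.** Let $k_t$ be the largest $k$ for which $t$ is $k$-covered, or zero if there is none. By (9) and $U_{t,a}(y)\le\sqrt y$,

$$\varepsilon_{t,a}\le4\omega+12\sqrt{2^iL/(k_t+1)}.$$

Order $\mathcal T$ by nondecreasing $k_t$. If $t$ has rank $s$, none of the first $s$ periods is $(k_t+1)$-covered, so $s\le75\Gamma^3(k_t+1)$. Summing over ranks gives

$$\sum_{t\in\mathcal T}\varepsilon_{t,a}\le4\omega|\mathcal T|+CL^2\sqrt{2^i|\mathcal T|}\le4\omega|\mathcal T|+CL^2\sqrt{Y_a(\mathcal T)}.$$

A general $D$ meets at most $L$ intervals $[2^i,2^{i+1})$. Apply Cauchy–Schwarz over them. ∎

### B.3. Proof of Proposition 4

**Inequality (3).** Write $\Delta=\Delta_a(\cdot;\lambda)$. The function $f_a+\Delta$ is affine, and the sublevel sets of $\Delta$ are intervals. Divide the levels into three kinds.

- On the interval $\{\Delta\le1/T\}$, apply Lemma B.1 with $\omega=1/T$. Its first term is at most $4\sqrt{Y_a(\mathcal T)}$.
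- Cover $\{1/T<\Delta\le2\sqrt{\bar n}\}$ by $O(L)$ disjoint sets $\{x<\Delta\le9x/8\}$, where $x=(9/8)^j/T$. Each is a union of at most two intervals. Apply the lemma with $\omega=x/8$, for which $4\omega\le\Delta/2$.
- At all remaining levels, $\varepsilon_{t,a}\le\sqrt{\bar n}\le\Delta/2$.

Cauchy–Schwarz over the $O(L)$ intervals proves (3).

**Inequality (4).** Treat $\{1\}$ as an interval with $\omega=0$. Every other grid point lies in one of at most $\Gamma$ blocks $[1+x,1+2x)\cap[1,n_a]$, where $x=2^jh$.

On a nonempty block, the left derivative of $f_a$ is nonincreasing and lies in $[0,(1+x)/x]$, because $f_a(1+x)-f_a(1)\le1+x$. Divide both the block and this slope range into $p$ equal parts. Their common refinement has at most $2p$ intervals. On each one, $f_a$ is within

$$\omega=\frac xp\cdot\frac{1+x}{xp}=\frac{1+x}{p^2}$$

of an affine function. Every level $y$ in the block satisfies $\omega\le y/p^2$. Lemma B.1 and Cauchy–Schwarz over at most $2p\Gamma+1$ intervals prove (4). ∎

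## Appendix C. Regret Upper Bounds

### C.1. Proof of Theorem 1

Let $u_t$ be the maximum computed in period $t$. It is nonnegative and equals $\mathbb E[\sum_aU_{t,a}(Y_{t,a})\mid\mathscr H_{t-1}]$. Hence

$$\mathcal R(T)=\mathbb E\sum_t(J-u_t)+\mathbb E\sum_{t,a}\varepsilon_{t,a}.$$

On every path, the two sums are at most $BT$ and $KT\sqrt{\bar n}$, and both numbers are at most $KQ$. Proposition 3 gives

$$\mathcal R(T)\le2B+2+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t,a}\varepsilon_{t,a}\Big].\tag{10}$$

The term $2B+2$ is absorbed by each claimed bound.

**Expected budget.** Apply (3) to each activity at price $\lambda^{\mathsf E}$. On $\mathcal E$,

$$\sum_{t,a}\varepsilon_{t,a}\le\frac12\sum_t\sum_{a:Y_{t,a}>0}\Delta_a(Y_{t,a};\lambda^{\mathsf E})+CL^3\sqrt{K\sum_t|\boldsymbol Y_t|}.$$

The right side is nonnegative on every path. By Proposition 1(i), the budget rule, and Jensen's inequality, its expectation is at most $\mathcal R(T)/2+CL^3\sqrt{KBT}$. Substitute in (10) and rearrange.

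**Hard budget, first bound.** For each $S$ with $1\le|S|\le m$ and each $a\in S$, apply (3) at price $\lambda_S$ to the periods with active set $S$. There are $\sum_{j\le m}j\binom Kj\le m^2N$ such pairs.

In periods with $m+1$ activations, all positive levels equal one. For each activity, apply Lemma B.1 to these periods with $D=\{1\}$ and $\omega=0$. This adds at most $K\le N$ groups.

Total spending over all groups is at most $BT$. Proposition 1(ii) and Cauchy–Schwarz give, on $\mathcal E$,

$$\sum_{t,a}\varepsilon_{t,a}\le\frac12\sum_t\{J^{\mathsf H}-F(\boldsymbol Y_t)\}+CL^3\sqrt{m^2NBT}.$$

The right side is again nonnegative. Substitute in (10) and rearrange.

**Hard budget, second bound.** Summing (4) over activities bounds the total error by

$$4BT/p^2+CL^3\sqrt{KpBT}.$$

If $BT\ge K$, take $p=\lceil(BT/K)^{1/5}\rceil$. Otherwise, use $\mathcal R(T)\le BT\le K^{2/5}(BT)^{3/5}$. ∎

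### C.2. Proof of Proposition 5

Work on $\mathcal E$. First consider the periods whose active sets are counted by $N_\gamma$. Group their observations by active set and activity. There are at most $BN_\gamma$ groups. As in Section C.1, their total error is at most half the reward lost in these periods plus $CL^3B\sqrt{N_\gamma T}$.

Let $T'$ count the remaining periods with a nonempty active set. Each loses at least $\gamma$. Apply (4) with $p=\lceil4\sqrt{B/\gamma}\rceil$. Their total error is at most

$$\frac{\gamma T'}4+CL^3\sqrt{KpBT'}\le\frac{\gamma T'}2+CL^6K(B/\gamma)^{3/2}.$$

Add the two bounds and use (10), noting that $N_\gamma\ge1$. ∎

## Appendix D. Lower Bounds

### D.1. A Testing Lemma

A *test family* with parameters $(M,j,\beta_0)$ consists of base responses and $M$ alternatives with the following properties.

- Alternative $i$ has a hard-budget allocation $\boldsymbol y^i$ that is optimal for the base responses, together with $j$ marked activities.
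- Each marked activity has an open window $I_{i,a}\subseteq(1,2)$ and a function $\psi_{i,a}$ with values in $[0,1]$. This function vanishes outside the window and equals one at $y_a^i$.
- Windows belonging to the same activity are pairwise disjoint.
- For $0\le\beta\le\beta_0$, the function $f_a+\beta\psi_{i,a}$ is a response whose Bernoulli parameter on the window lies in $[1/20,3/5]$.

Instance $(i,\beta)$ is the Bernoulli instance obtained by adding $\beta\psi_{i,a}$ to each marked response of alternative $i$.

**LEMMA D.1.** *If $jM\ge2m$, every hard-budget policy has regret at least*

$$c\,jT\min\Big\{\beta_0,\sqrt{M/(mT)}\Big\}$$

*on some instance $(i,\beta)$ with $\beta\le\beta_0$.*

*Proof.* Let $Z_i$ count the pairs $(t,a)$ for which $a$ is marked in alternative $i$ and $Y_{t,a}\in I_{i,a}$. Then $0\le Z_i\le jT$. At most $m$ activities exceed the minimum in any period, so disjointness gives $\sum_iZ_i\le mT$. Under the base law $\mathbb P_0$, some $i$ therefore satisfies

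$$\mathbb E_0Z_i\le mT/M\le jT/2.$$

Set $\beta=\min\{\beta_0,\frac1{14}\sqrt{M/(mT)}\}$, and let $\mathbb P_i$ be the law under instance $(i,\beta)$. The Bernoulli divergence satisfies $\operatorname{kl}(u,v)\le(u-v)^2/[v(1-v)]$. Each observation counted by $Z_i$ contributes at most $22\beta^2$, and all others contribute zero. The chain rule gives

$$\operatorname{KL}(\mathbb P_0\|\mathbb P_i)\le22\beta^2\,\mathbb E_0Z_i\le1/8.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Thus $\mathbb E_iZ_i\le3jT/4$.

Let $V$ be the base optimum. The perturbed optimum is at least $V+j\beta$, while the policy's expected total reward is at most $TV+\beta\,\mathbb E_iZ_i$. Its regret is at least $j\beta T/4$. ∎

### D.2. Proofs of Theorem 2 and Corollary 1

Use the responses and windows of Proposition 2. For each set $S$ of size $m$, mark all its members and set

$$\psi_{S,a}(y)=\chi\big((y-y_a^S)/\delta\big).$$

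Since $\|\psi_{S,a}\|_{C^2}\le C\delta^{-2}$, the choice $\beta_0=c\zeta\delta^2$ keeps every perturbed response within $\zeta$ of $f_0$ in $C^2$. By (5), this is a test family with parameters $(N,m,\beta_0)$, and its responses are smooth, increasing, and strictly concave.

Because $N\le2^K$ and $K\ge5$,

$$N/\beta_0^2\le C\,2^K\zeta^{-2}r^{-4}\big(m/(c_0\zeta)\big)^{4K+4}\le T_0(\zeta)$$

for a sufficiently large $C_0$. For $T\ge T_0(\zeta)$, Lemma D.1 gives regret at least $c\sqrt{mNT}$. The first claim follows from $m\ge2B/3$.

For the second claim, keep only the sets containing activity 1, and mark only that activity. All other responses are then identical across the family. Here $j=1$ and

$$M=\binom{K-1}{m-1}=\frac{mN}K\ge K-1\ge2m.$$

The lemma gives $c\sqrt{MT/m}=c\sqrt{NT/K}$. This proves Theorem 2.

When $T\ge T_0(1/25)$, we have $L\ge K\ge B$. Theorems 1 and 2 then give the first display of Corollary 1. At the parameters in its second display, $r=1$, $L\le CK\log K$, and $N\ge c2^K/K$. Comparing Theorem 2 with $\mathfrak R_T^{\mathsf E}\le CL^3\sqrt{KBT}$ completes the proof. ∎

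### D.3. Proof of Theorem 3

The notation for scales in this subsection is separate from that of Appendix A. Let $d=k+1\le m$, and let $p\ge1$ be an integer with $kp\le K/4$.

**Step 1: Activities.** Designate $m-d$ *fillers*, with constant response one. Form groups $1,\dots,k$ of $p$ activities each. The remaining activities, at least $K/2$ in number, form group $d$ and are called *probes*. Set

$$\sigma=\frac{2^{-d}}{8d},\qquad \eta=\frac\sigma d,\qquad e_j=\frac1d+\sigma\Big(2^{j-1}-\frac{2^d-1}d\Big)\quad(1\le j\le d).$$

Then $\sum_je_j=1$, $|e_j-1/d|\le1/(8d)$, and $\eta\le1/128$.

The number $2^d-1$ has $d$ ones in binary. A sum of $d$ powers of two with a repeated term has fewer than $d$ ones. Hence any list of groups $j_1,\dots,j_d$ with a repetition satisfies

$$\Big|1-\sum_le_{j_l}\Big|\ge\sigma.\tag{11}$$

**Step 2: Responses.** For $0\le j\le k$, let $\kappa_j=\eta2^{-j}$ and $\delta_j=(8p)^{-j}$. Label the members of group $j\le k$ by $s\in\{0,\delta_j,\dots,(p-1)\delta_j\}$. Write

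$$\tau_z(x)=zx-\frac{z^2}2=\frac{x^2}2-\frac{(x-z)^2}2.$$

Define convex functions on $[-1,1]$ by

$$G_a(x)=\begin{cases}\kappa_j\Big\{s^2+\max\limits_{z\in\delta_{j-1}\mathbb Z}\tau_{z-s}(x)\Big\},&a\text{ in group }j\le k\text{ with label }s,\\[2mm] \kappa_kx^2/2,&a\text{ a probe}.\end{cases}$$

The maximum is attained at a lattice point nearest to $x+s$. In particular, $|G_a|\le\eta$. Put

$$\phi_a(u)=\min_{|x|\le1}\{xu+G_a(x)\}.$$

This function is concave and 1-Lipschitz, and it is within $\eta$ of $-|u|$. For $a$ in group $j$, define

$$4f_a(1+rv)=1+v+\phi_a(v-e_j),\qquad v\ge0.\tag{12}$$

Then $f_a$ is nondecreasing and concave, and

$$\big|\,4f_a(1+rv)-(1+v-|v-e_j|)\,\big|\le\eta.\tag{13}$$

Since $-e_j\le v-|v-e_j|\le e_j\le9/16$, its values lie in $[1/10,2/5]$. It is therefore a response.

**Step 3: Sets with one member of each group.** Call an active set *regular* if it consists of all fillers and one activity from each group. Let

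$$4V=4(m-d)+d+1.$$

We show that every regular set has optimal value $V$.

Let its labels be $s_1,\dots,s_k$. Put $x_0=0$ and $x_j=s_1+\dots+s_j$. Then $x_j\in\delta_j\mathbb Z$, and a geometric sum gives

$$0\le s_j\le x_k-x_{j-1}\le p\delta_j=\delta_{j-1}/8.$$

Thus $x_k+s_j$ is within $\delta_{j-1}/4$ of the lattice point $x_{j-1}$. For $x$ near $x_k$, the selected activity of group $j\le k$ has

$$G_a(x)=\kappa_j\{s_j^2+\tau_{x_{j-1}-s_j}(x)\}=\kappa_{j-1}\tau_{x_{j-1}}(x)-\kappa_j\tau_{x_j}(x).$$

The second equality uses $s^2+\tau_{z-s}=2\tau_z-\tau_{z+s}$ and $\kappa_{j-1}=2\kappa_j$. These terms telescope. Including the probe, the sum over the $d$ selected nonfillers is

$$\sum_aG_a(x)=\frac{\kappa_k}2(x-x_k)^2\qquad\text{near }x_k.\tag{14}$$

Let $u_a=-G_a'(x_k)$, so that $|u_a|\le\eta/8$. By (14), $\sum_au_a=0$ and $\sum_aG_a(x_k)=0$. By the definition of $\phi_a$ and convexity of $G_a$,

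$$\phi_a(u)\le x_ku+G_a(x_k),\qquad\text{with equality at }u=u_a.$$

Write the nonfiller levels as $y_a=1+rv_a$. Feasibility implies $\sum_av_a\le1$, so (12) gives

$$4F(\boldsymbol y)\le4(m-d)+d+\sum_av_a+x_k\Big(\sum_av_a-1\Big)\le4V.$$

Equality holds when fillers receive one unit and the member of group $j$ receives $v_a=e_j+u_a\in(0,1)$.

**Step 4: No other set earns more.** There are three cases.

*The set has $m+1$ members.* All levels equal one. By (13), each nonfiller has $4f_a(1)\le1-e_j+\eta\le1$. There are at most $m-d$ fillers, so $4F\le4(m-d)+d+1=4V$.

*The set has at most $m$ members and does not consist of all fillers and $d$ others.* Each nonfiller contributes at most $w=1+9/(8d)+\eta\in[1,2]$ to $4F$. If all fillers are present, there are at most $d-1$ others. If a filler is missing, replacing it by a nonfiller loses at least $4-w\ge1$. In either case,

$$4F\le4(m-d)+dw-1=4(m-d)+d+\tfrac18+\sigma<4V.$$

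*The set consists of all fillers and $d$ others, with a repeated group.* Let $E$ be the sum of their $e_j$ values, and let $v=\sum_av_a\le1$. By (13), the triangle inequality, and (11),

$$4F\le4V-(1-v)-|v-E|+d\eta\le4V-|1-E|+\sigma\le4V.$$

Hence $J^{\mathsf H}=V$, and every regular set is optimal.

**Step 5: A test family.** Take one alternative for each regular set, with the optimal allocation from Step 3, and mark its probe. There are $M\ge Kp^k/2\ge2m$ alternatives.

In the coordinate $u=(y-1)/r-e_d$, the probe receives $u=-\kappa_kx_k$. Use the function

$$\psi(u)=\chi\Big(\frac{u+\kappa_kx_k}{\kappa_k\delta_k}\Big),$$

with window $|u+\kappa_kx_k|<\kappa_k\delta_k/4$. Distinct label vectors give distinct points $x_k\in\delta_k\mathbb Z$, by uniqueness of expansions in base $8p$. The windows of a given probe are therefore disjoint. They lie in $|u|<\kappa_k/4$, and hence in $1<y<2$.

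For $|u|\le\kappa_k$, a probe has $\phi_a(u)=-u^2/(2\kappa_k)$. On each window, $4f_a$ has first derivative at least $3/4$ and second derivative $-1/\kappa_k$ with respect to $u$. Adding $\beta\psi$ preserves monotonicity and concavity for $\beta\le\beta_0$, where $\beta_0$ is a small universal multiple of $\kappa_k\delta_k^2$. The Bernoulli parameters stay in $[1/20,3/5]$. Moreover,

$$\kappa_k\delta_k^2=\frac{2^{-d-k}\,64^{-k}}{8d^2}\,p^{-2k},\qquad\text{so}\qquad \beta_0\ge c^kp^{-2k}.$$

**Step 6: Choice of $p$.** Take

$$p=\Big\lfloor\min\big\{(T/K)^{1/(5k)},\ K/(4k)\big\}\Big\rfloor\ge1.$$

Since $p^{5k}\le T/K$, we have $p^{-2k}\ge\sqrt{Kp^k/T}$. Lemma D.1 with $j=1$ gives regret at least $c^k\sqrt{Kp^kT/m}$. Finally,

$$p^k\ge8^{-k}\min\{(T/K)^{1/5},(K/k)^k\}.$$

Substitution proves the theorem. ∎

### D.4. Proof of Corollary 2

For part (i), take $k=m-1$ in Theorem 3 and use $K(K/k)^k\ge(K/m)^m\ge e^{-m}N$. The upper bound follows from Theorem 1.

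In part (ii), the quantities $K$, $B$, and $L$ are all $T^{o(1)}$. If $K=o(\log T)$, then $N\le2^K=T^{o(1)}$. Theorem 1 and Theorem 3 with $k=1$ give exponent $1/2$.

Now suppose $A=K/\log T\to\infty$, and take $k=\lceil\log T/\log A\rceil=o(\log T)$. For large $T$, we have $k\le m-1$ and $(K/k)^k\ge A^k\ge T$. Since $c^k=T^{-o(1)}$, Theorem 3 gives $T^{3/5-o(1)}$. Theorem 1 matches this exponent. ∎

### D.5. Proof of Proposition 6

Use the test family with $N$ alternatives from Section D.2, with $\zeta=1/25$ and $\beta=\beta_0$. The formula for $\beta_0$ gives the stated bound on $\log(1/\beta_0)$.

Fix the algorithm's random seed and run it on the base responses. Its queries and output meet the windows of at most $K(q+1)$ alternatives. Under any other alternative, every query has the same answer, because $\psi_{S,a}$ and all its derivatives vanish outside the open window. The output is therefore the same. It earns at most $V$, while the perturbed optimum is at least $V+m\beta_0>V+\beta_0$.

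For each seed, the algorithm thus succeeds on at most $K(q+1)$ of the $N$ alternatives. Averaging over seeds gives $K(q+1)\ge N/2$. ∎
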